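# Quantum Lyapunov Control at Degenerate Levels: A Necessary and Sufficient Condition for Single-Control Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—The states of a finite-dimensional closed quantum system with one control that can be asymptotically stabilized by continuous time-invariant feedback are determined, with no assumption on the Hamiltonians. A pure state is stabilizable if and only if the system is controllable and the state is a limit of nondegenerate eigenstates of $H_0+\eta H_1$ along a convergent sequence of constants $\eta$. In that case a smooth feedback, arbitrarily close to a constant, attracts every state that is not orthogonal to the target. Consequently a $j$-fold level contains at most $j$ stabilizable states, and there is a controllable eight-level system with no stabilizable pure state. With several controls the condition remains sufficient, although it is not always necessary. For every $N$-level internal Hamiltonian, the least number of suitably chosen controls that makes all pure states locally stabilizable is shown to be $2N-2$. Corresponding results are proved for mixed states.

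## I. INTRODUCTION

Lyapunov control steers a closed quantum system by a state feedback that decreases a chosen function of the state. Its standard convergence theorems [2]–[4] rest on versions of two conditions: i) the transition frequencies of the internal Hamiltonian are distinct; ii) the controls couple the levels directly. Many controllable systems violate them, and the standard law may then fail [4]. Beauchard, Coron, Mirrahimi and Rouchon [5] added an implicitly defined bias that vanishes at the target, so that the conditions are needed only for the biased Hamiltonian; see also [6]. Cong, Meng and Kuang [1] developed this method for several controls and for mixed states, and used constant fields to make a given target stationary. They expect their hypotheses to hold in most cases when there are enough controls, but determine neither the cases nor the number. Other designs use switching or time-dependent laws [7], [8]. If a state only has to be reached and then held in open loop, reachability and stationarity suffice [9].

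This paper asks which targets can be stabilized by any continuous time-invariant feedback, whatever the design. The decisive case is a target in a degenerate level. The contributions are the following: i) For one control, a necessary and sufficient condition is proved, for pure and for mixed states. Local stabilizability by a continuous law turns out to imply almost global stabilizability by a smooth law. ii) For any number of controls, the same condition is proved sufficient. iii) The least number of controls for which all targets on a unitary orbit can be made locally stabilizable is proved to equal the dimension of the orbit.

## II. BILINEAR SCHRÖDINGER EQUATION CASE

Consider the $N$-level system, $N\ge2$,

$$i|\dot\psi\rangle=H(u)|\psi\rangle,\qquad H(u)=H_0+\sum_{k=1}^r u_kH_k,\qquad u\in\mathbb R^r, \tag{1}$$

with arbitrary Hermitian matrices $H_k$. To discard the global phase, a state is identified with $\rho=|\psi\rangle\langle\psi|$. The state space $M$ is the unitary orbit of the target $\rho_f$. It is a compact connected manifold of dimension $n=2N-2$.

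Put $A_k=-iH_k$ and $A(u)=-iH(u)$. For a skew-Hermitian matrix $\xi$, possibly depending on the state, let $X_\xi(\rho)=[\xi,\rho]$. Then (1) reads $\dot\rho=X_{A(u)}(\rho)$. Vector fields act on functions by differentiation, and

$$[X_\xi,X_\zeta]=X_{X_\xi\zeta-X_\zeta\xi-[\xi,\zeta]}. \tag{2}$$

The function $V(\rho)=1-\operatorname{tr}(\rho\rho_f)$ has two properties:

- **(V1)** $V:M\to[0,1]$ is smooth, vanishes only at $\rho_f$, and is invariant under conjugation by unitaries commuting with $\rho_f$.
- **(V2)** On $\Omega=\{0<V<1\}$ one has $dV\ne0$ and $[\rho,\rho_f]\ne0$.

The proofs of the lemmas and theorems below use only these properties and the fact that $M$ is a unitary orbit. This will allow them to be reused in Section III.

The target is called *stabilizable* if a continuous feedback $u(\rho)$, defined near $\rho_f$, makes it a locally asymptotically stable equilibrium. Let $\mathfrak g$ be the Lie algebra generated by $A_0,\dots,A_r$, and let $\mathfrak l$ be its ideal generated by $A_1,\dots,A_r$. The system is *controllable* if the connected group with Lie algebra $\mathfrak g$ is transitive on $M$.

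The states commuting with a Hermitian matrix $H$ are block diagonal with respect to its eigenspaces. Sorted by the spectra of the blocks, they form finitely many disjoint compact connected manifolds. Each is a product of unitary orbits, so its dimension is even. It is a single point exactly when all blocks are scalar.

**Definition 1:** A pair $(\rho,\eta)\in M\times\mathbb R^r$ is *stationary* if $[H(\eta),\rho]=0$. It is *isolated* if $\rho$ is a function of $H(\eta)$. It is *resolvable* if it is a limit of isolated pairs.

For a pure state, "isolated" means that $|\psi\rangle$ belongs to a simple eigenvalue of $H(\eta)$.

We first design a control law for a resolvable pair and prove its convergence. We then prove the converse, and finally count the controls needed for all targets.

**Lemma 1:** If some target is stabilizable, the system is controllable. If the system is controllable, the fields $X_\xi$, $\xi\in\mathfrak l$, span every tangent space of $M$.

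**Proof:** Let $\mathcal G$ be the connected group of $\mathfrak g$. The orbits of its closure are compact and invariant under (1). The orbit of a stabilizable target therefore contains its basin, so it is open and equals $M$. Under either hypothesis, then, $\overline{\mathcal G}$ is transitive.

Write $\mathfrak g=\mathfrak z\oplus[\mathfrak g,\mathfrak g]$, where $\mathfrak z$ is the center. For $\xi\in\mathfrak z$, the zero set of $X_\xi$ is nonempty, closed and $\mathcal G$-invariant, so it is $M$. Hence the orbits of $\mathcal G$ are those of its compact semisimple part. They are closed, so this part is transitive. Finally $[\mathfrak g,\mathfrak g]\subset\mathfrak l$, because $\dim\mathfrak g/\mathfrak l\le1$. □

The control law has three terms. 1) An implicit bias, as in [1], [5], separates the target from the other levels, so that the relative phases of the state rotate. 2) A weak probe is formed from high harmonics of these phases. It makes the system linearized along each trajectory controllable, as in Coron's return method and generic feedbacks [10], [11], but it drives no resonant transition. 3) A Jurdjevic–Quinn term [12] damps an approximate first integral of the probed system.

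Assume from now until the end of the proof of Theorem 1 that the system is controllable and that $(\rho_f,\eta)$ is resolvable. The bias comes from Lemma 2.

**Lemma 2:** There are analytic curves $\eta(\gamma)\in\mathbb R^r$ and $U(\gamma)\in\mathrm U(N)$, $|\gamma|<\gamma^*$, with $\eta(0)=\eta$ and $U(0)=I$, and an orthonormal basis in which $\rho_f$ and

$$\Lambda(\gamma)=U(\gamma)^\dagger H(\eta(\gamma))U(\gamma)=\operatorname{diag}(\lambda_1(\gamma),\dots,\lambda_N(\gamma))$$

are diagonal. On $(0,\gamma^*)$ each difference $\lambda_a-\lambda_b$ is identically zero or nowhere zero. It is nowhere zero if $(\rho_f)_{aa}\ne(\rho_f)_{bb}$.

**Proof:** The isolated pairs form a semialgebraic set. The curve selection lemma [13] gives an analytic curve $(\rho(\gamma),\eta(\gamma))$ that starts at $(\rho_f,\eta)$ and consists of isolated pairs for $\gamma>0$. By Rellich's theorem [14], the analytic Hermitian family $H(\eta(\gamma))$ has an analytic orthonormal eigenbasis, which defines $U$. For $\gamma>0$, the matrix $\rho(\gamma)$ is diagonal in this basis, and unequal entries correspond to unequal eigenvalues. These entries are continuous and lie in a finite set, so they are constant. It remains to decrease $\gamma^*$. □

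To design the probe, associate with a smooth function $u(t)$ the matrices

$$B_{k,0}=A_k,\qquad B_{k,j+1}=\dot B_{k,j}-[A(u),B_{k,j}],\qquad 1\le k\le r.$$

They lie in $\mathfrak l$ and are polynomials in $u$ and its derivatives. If $\dot R=A(u)R$ and $R(0)=I$, then

$$\frac{d^j}{dt^j}\,(R^{-1}A_kR)=R^{-1}B_{k,j}R. \tag{3}$$

The next lemma is a form of the existence of universal nonsingular controls [11], [15].

**Lemma 3:** There is an integer $L$ such that some $\dim\mathfrak l$ of the $B_{k,j}$ with $j\le L$ have a determinant $\Delta[u]$, taken in a basis of $\mathfrak l$, that is a nonzero polynomial in $u$ and its derivatives.

**Proof:** The propagators $R$ of piecewise constant controls form a semigroup of unitaries, whose closure is a group. The span of all the matrices $R^{-1}A_kR$ is therefore invariant under conjugation by every $e^{tA(u)}$, so it equals $\mathfrak l$. This remains true after conjugation by a fixed propagator.

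Thus, if the matrices $R(t)^{-1}A_kR(t)$ along one control do not span $\mathfrak l$, the control can be prolonged so that their span grows. Some piecewise constant control therefore gives all of $\mathfrak l$. So does a polynomial control sufficiently close to it in $L^1$. For that control the curves $R^{-1}A_kR$ are analytic, so their derivatives (3) at $t=0$ span $\mathfrak l$. □

Expand $\Delta[\eta(\gamma)+w]$ into parts homogeneous in $w$ and its derivatives. Let $\Delta_\gamma[w]$ be the part of lowest degree that does not vanish for all $\gamma$. Denote this degree by $d$, and put

$$m=6d+3.$$

Evaluate the symmetric $d$-linear form of $\Delta_\gamma$ on the jets at $t=0$ of

$$e^{i\nu_1t}\mathbf e_{k_1},\ \dots,\ e^{i\nu_dt}\mathbf e_{k_d},$$

where $\mathbf e_k$ is the standard basis of $\mathbb R^r$. Such jets span the complexified jet space. Hence, for a suitable fixed choice of $k_1,\dots,k_d$, the result is a polynomial $\pi_\gamma(\nu_1,\dots,\nu_d)$ that is not zero for all $\gamma$.

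Take its leading coefficient in $\nu_d$, then the leading coefficient of that in $\nu_{d-1}$, and so on. This ends with a nonzero analytic function of $\gamma$. Decrease $\gamma^*$ so that this function has no zero in $(0,\gamma^*)$. On compact subsets of this interval, $\pi_\gamma\neq0$ when $|\nu_1|,\dots,|\nu_d|$ are chosen successively large enough.

We work with an auxiliary state $y\in M$. For a small $\delta>0$, set

$$\gamma=\delta\,V(y)(1-V(y)). \tag{4}$$

Then $U$, $\Lambda$ and $\eta(\gamma)$ become functions of $V(y)$. Fix $\delta$ so small that $y\mapsto UyU^\dagger$ is close to the identity in $C^1$.

Cover $(0,1)$ by the interiors of a locally finite family of compact intervals $J_1,J_2,\ldots\subset(0,1)$. Let $\chi_l\ge0$ be smooth and positive exactly on the interior of $J_l$. Consider the indices $\alpha=(l,a,b,j)$ with $(\rho_f)_{aa}>(\rho_f)_{bb}$ and $1\le j\le d$. Arrange them in a sequence in which $j$ increases for fixed $(l,a,b)$.

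Put $\nu_\alpha=n_\alpha(\lambda_b-\lambda_a)$. By Lemma 2, the positive integers $n_\alpha$ can be chosen successively so large that, for $V\in J_l$,

$$|\nu_\alpha|>1+2\|\Lambda\|+m\sum_{\beta<\alpha}|\nu_\beta|,\qquad \pi_\gamma(\nu_{l,a,b,1},\dots,\nu_{l,a,b,d})\ne0. \tag{5}$$

Write $J_\alpha$ for the interval $J_l$ belonging to $\alpha$. If $q$ is an integer vector with $0<|q|_1\le m$, its last nonzero entry and (5) give

$$|q\cdot\nu|>1+2\|\Lambda\|\quad\text{whenever } V\in\bigcap_{q_\alpha\ne0}J_\alpha. \tag{6}$$

The probe is the locally finite sum

$$p(y)=\sum_{\alpha=(l,a,b,j)}\chi_l(V(y))\,\big(y_{ab}^{\,n_\alpha}+\overline{y_{ab}}^{\,n_\alpha}\big)\,\mathbf e_{k_j},\qquad y\in\Omega. \tag{7}$$

It is zero if $d=0$. A normal form computation of Poincaré–Dulac type now supplies the approximate first integral.

**Lemma 4:** Let $\Xi_0=-i\Lambda$. There are smooth skew-Hermitian functions $S_j,\Xi_j$ on $\Omega$, with $[\Xi_j,\rho_f]=0$, such that

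$$G=\exp\sum_{j=1}^m\epsilon^jS_j,\qquad \Xi=\sum_{j=0}^m\epsilon^j\Xi_j$$

satisfy

$$(X_\Xi G)G^{-1}+G\Xi G^{-1}=U^\dagger A\big(\eta(\gamma)+\epsilon p\big)U+\epsilon^{m+1}\mathcal E(y,\epsilon), \tag{8}$$

where $\mathcal E$ is smooth on $\Omega\times\mathbb R$.

**Proof:** Put $Y_0=X_{\Xi_0}$. For a finitely supported integer vector $q$, let $\mathcal F_q$ be the space of smooth complex functions $h$ on $\Omega$ that satisfy $Y_0h=i(q\cdot\nu)h$ and vanish where $V\notin\bigcap_{q_\alpha\ne0}J_\alpha$. For $q=0$ there is no support condition.

Functions of $V$ lie in $\mathcal F_0$. Moreover $\mathcal F_q\mathcal F_{q'}\subset\mathcal F_{q+q'}$ and $\overline{\mathcal F_q}=\mathcal F_{-q}$. Since $Y_0y_{ab}=i(\lambda_b-\lambda_a)y_{ab}$, the terms of (7) lie in spaces with $|q|_1=1$.

Suppose that a skew-Hermitian $\xi$ has entries in $\mathcal F_0$ and commutes with $\Lambda$. By Lemma 2 it commutes with $\rho_f$, so $X_\xi V=0$ by (V1). Equation (2) gives $[Y_0,X_\xi]=0$. Therefore $X_\xi$ preserves every $\mathcal F_q$.

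We construct inductively matrices $\Xi_j$ of this kind, and matrices $S_j$ whose entries are locally finite sums of elements of $\mathcal F_q$ with $|q|_1\le j$. At order $j$, (8) reads

$$Y_0S_j+[S_j,\Xi_0]+\Xi_j=\Gamma_j,$$

where $\Gamma_j$ is skew-Hermitian and is determined by $p$ and the lower orders. By the rules just established, its entries are such sums with $|q|_1\le j$.

On an $(a,b)$ entry in $\mathcal F_q$, the operator $S\mapsto Y_0S+[S,\Xi_0]$ is multiplication by

$$i(q\cdot\nu+\lambda_a-\lambda_b).$$

For $q\ne0$, this factor is nonzero on the support of the entry by (6). For $q=0$, it is nowhere zero or identically zero by Lemma 2. Put the terms with identically zero factor and $q=0$ into $\Xi_j$, and divide the other terms by their factors to obtain $S_j$. Taking skew-Hermitian parts preserves the equation and the required form. Taylor's formula gives the remainder. □

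Now let $\epsilon$ depend on the level:

$$\epsilon=\epsilon(V(y))=\sum_l\delta_l\chi_l(V(y)),\qquad \delta_l>0.$$

Since $X_\Xi V=0$, (8) remains valid. Choose a locally finite family of compact intervals $J_l'\subset(0,1)$ containing $J_l$ in their interiors. Any positive bounds on finitely many derivatives of $\epsilon$ on each $J'_l$ can be met simultaneously, because each $\delta_l$ is subject to finitely many restrictions. "Small enough" will refer to bounds of this kind.

Require $\epsilon,|\epsilon'|,|\epsilon''|\le1$. Require also that, on $V^{-1}(J_l)$, the derivatives of order at most $l$ of $G-I$, $\epsilon p$ and $\epsilon(V)$ be smaller than $1/l$. All derivatives of these functions then tend to zero at the boundary of $\Omega$, so the functions extend smoothly by zero to $M$. For $\epsilon$ small enough,

$$\Phi(y)=UG\,y\,G^\dagger U^\dagger$$

is close to the identity in $C^1$. It is thus a diffeomorphism of $M$, with $\|D\Phi^{-1}\|\le2$, and it fixes every point outside $\Omega$.

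For the actual state $\rho$, put $y=\Phi^{-1}(\rho)$. The Lyapunov function and the total control law are

$$W(\rho)=V(y),\qquad b_k=X_{A_k}W,\qquad u(\rho)=\eta(\gamma)+\epsilon\,p(y)-\epsilon^{2d+2}\,b(\rho). \tag{9}$$

**Remark 1:** For pure states, $W=\langle\psi|P|\psi\rangle$ with $P=I-UG\rho_fG^\dagger U^\dagger$. Thus $W$ is the average value of an implicitly defined mechanical quantity, as in [1]. Here $P$ depends on the relative phases of the state as well as on $\gamma$.

**Theorem 1:** Let $r\geq1$. Suppose that the system is controllable and that $(\rho_f,\eta)$ is resolvable. For $\delta$ and then $\epsilon$ small enough, (9) is a $C^\infty$ feedback on $M$ that makes $\rho_f$ asymptotically stable, with basin exactly $\{V<1\}$. The feedback can be taken as close to the constant $\eta$ as desired, uniformly on $M$.

For pure states the basin is $\{\langle\psi_f|\psi\rangle\ne0\}$.

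**Proof:** Smoothness and closeness to $\eta$ follow from the construction. Put $w=\eta(\gamma)+\epsilon p(y)$, regarded as a function of $\rho$, and let $F=\Phi_*X_\Xi$ on $\Omega$.

In what follows, $c$ and $C$ are positive constants for the region $W\in J_l'$. They may depend on $l$, but not on the function $\epsilon$, given the bounds already imposed. Since $U$ is constant along $X_\Xi$, (8) gives

$$FW=0,\qquad F=X_{A(w)}+E,\qquad |E|+|DE|\le C\epsilon^m. \tag{10}$$

Moreover $F$, $w$ and $b$ are bounded by $C$ in $C^1$, and $|dW|\ge c$. Fix an initial state $\rho_0$ with $W(\rho_0)\in J_l$, and let $\epsilon_0=\epsilon(W(\rho_0))$. The proof rests on two propositions.

**Proposition 1:** For $\epsilon$ small enough, the trajectory $\bar\rho$ of $F$ from $\rho_0$ satisfies

$$\|b(\bar\rho(\cdot))\|_{L^2(0,1)}\ge c\,\epsilon_0^{2d}.$$

**Proof:** Along $\bar\rho$, both $\gamma$ and $\epsilon$ are constant. Smooth dependence on parameters gives, in every fixed norm $C^j[0,1]$,

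$$\bar w(t):=w(\bar\rho(t))=\eta(\gamma)+\epsilon_0p^0(t)+O(\epsilon_0^2).$$

Here $p^0$ is the probe along the trajectory of $Y_0$ from $y_0=\Phi^{-1}(\rho_0)$:

$$p^0(t)=\sum_\alpha\big(z_\alpha e^{i\nu_\alpha t}+\bar z_\alpha e^{-i\nu_\alpha t}\big)\mathbf e_{k_j},\qquad z_{l',a,b,j}=\chi_{l'}(V(y_0))\,(y_0)_{ab}^{\,n_{l',a,b,j}}.$$

By (V2), there is a triple $(l',a,b)$ whose $d$ amplitudes are all nonzero. By (6) and $m\ge2d$, the sum of their frequencies arises from no other choice of $d$ terms of $p^0$. Its coefficient in $\Delta_\gamma[p^0]$ is

$$d!\,\pi_\gamma(\nu_{l',a,b,1},\dots,\nu_{l',a,b,d})\prod_{j=1}^d z_{l',a,b,j},$$

which is nonzero by (5). Hence the trigonometric polynomial $\Delta_\gamma[p^0]$ does not vanish identically on $[0,1]$. By compactness of $V^{-1}(J_l)$, its maximum modulus there is at least $c$. Consequently

$$\max_{[0,1]}|\Delta[\bar w]|\ge c\,\epsilon_0^d. \tag{11}$$

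Define $\mu(t)\in\mathfrak l^*$ by $\mu(t)\xi=(X_\xi W)(\bar\rho(t))$. Lemma 1 gives $c\le|\mu|\le C$. Since $FW=0$, we have $FX_\xi W=[F,X_\xi]W$. By (2) and (10),

$$\dot\mu\,\xi=-\mu[A(\bar w),\xi]-\sum_k(X_\xi w_k)\,b_k+[E,X_\xi]W. \tag{12}$$

Let $R$ be the propagator of $\bar w$. Without its last two terms, (12) has the solution $\mu^0(t)\xi=\mu(0)(R^{-1}\xi R)$, whose norm is constant. Put $b^0_k=\mu^0A_k$. Variation of constants gives

$$\|b^0\|_{L^2}\le C\big(\|b(\bar\rho(\cdot))\|_{L^2}+\epsilon_0^m\big). \tag{13}$$

By (3), the $j$-th derivative of $b_k^0$ is $\mu^0B_{k,j}$. Hence $\|b^0\|_{H^{2L+2}}\le C$, while (11) and Cramer's rule give $\|b^0\|_{C^L}\ge c\,\epsilon_0^d$. Sobolev interpolation on $[0,1]$ yields

$$c\,\epsilon_0^d\le C\|b^0\|_{H^{L+1}}\le C\|b^0\|_{L^2}^{1/2}\|b^0\|_{H^{2L+2}}^{1/2}.$$

Thus $\|b^0\|_{L^2}\ge c\,\epsilon_0^{2d}$. Since $m>2d$, (13) proves the proposition. □

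**Proposition 2:** For $\epsilon$ small enough, the closed-loop trajectory from $\rho_0$ satisfies $W(\rho(t))\le2W(\rho_0)$ on $[0,1]$, and $W(\rho(1))<W(\rho_0)$.

**Proof:** The closed-loop field is $F-E-\epsilon^{2d+2}\sum_kb_kX_{A_k}$. Hence

$$\dot W=-\epsilon^{2d+2}|b|^2-EW.$$

In particular $|\dot W|\le C\epsilon^2$. Recall that $|\epsilon'|\le1$. For $\epsilon$ small enough and $t\in[0,1]$, the value of $W$ therefore stays in $J_l'$ and below $2W(\rho_0)$, and $\epsilon(W)$ stays in $[\epsilon_0/2,2\epsilon_0]$.

Gronwall's inequality gives $|\rho(t)-\bar\rho(t)|\le C\epsilon_0^{2d+2}$. The estimate of Proposition 1 thus holds along $\rho$ as well, with a smaller $c$. Integration gives

$$W(\rho(1))-W(\rho_0)\le-c\,\epsilon_0^{6d+2}+C\epsilon_0^{6d+3}<0.\qquad\square$$

By Proposition 2, every trajectory in $\Omega$ satisfies $W(\rho(t))\le2W(\rho(0))$ for all $t\ge0$, so the target is stable. The values of $W$ at integer times decrease. Their limit is zero, since the decrease over one time unit is continuous and positive on every compact subset of $\Omega$. Hence $\rho(t)\to\rho_f$.

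On $\{V=1\}$ the feedback equals $\eta$, and this set is invariant by (V1). Theorem 1 is proved. □

The converse uses the index theorem of Krasnosel'skii, which also underlies the necessary conditions of Brockett and Coron [16], [17]. An asymptotically stable equilibrium of a continuous vector field in dimension $n$ has index $(-1)^n$. In particular:

**(K)** On any sufficiently small closed ball around such an equilibrium, every continuous field that is uniformly close enough to the given one has a zero.

**Theorem 2:** Suppose that $r=1$, or that the stationary pairs which are not isolated form a set of dimension less than $r$. The following are equivalent:

i) $\rho_f$ is stabilizable;

ii) the system is controllable and $(\rho_f,\eta)$ is resolvable for some $\eta$;

iii) a smooth feedback on $M$ makes $\rho_f$ asymptotically stable with basin $\{V<1\}$.

**Proof:** Theorem 1 shows that ii) implies iii), and iii) implies i). Assume i), with feedback $u$, and put $\eta=u(\rho_f)$. The system is controllable by Lemma 1. Suppose that the stationary pair $(\rho_f,\eta)$ is not resolvable.

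First let $r=1$. Let $\Sigma$ be the component through $\rho_f$ of the states commuting with $H(\eta)$. The pair is not isolated, so $\dim\Sigma\ge2$. The closed loop has no other equilibrium near $\rho_f$. Hence $u\ne\eta$ on a punctured ball in $\Sigma$, which is connected. After changing the signs of $H_1$ and $u$ if necessary,

$$u>\eta\quad\text{on }\Sigma\setminus\{\rho_f\}\text{ near }\rho_f. \tag{14}$$

By (K), there are numbers $\kappa_j\downarrow0$ and equilibria $\rho_j\to\rho_f$ of the feedbacks $u+\kappa_j$. Put $s_j=u(\rho_j)+\kappa_j-\eta$, so that $s_j\to0$. For large $j$ we have $s_j\ne0$. Otherwise $\rho_j\in\Sigma$ and $u(\rho_j)<\eta$, contrary to (14).

By Rellich's theorem, $H(\eta+s)=U(s)\Lambda(s)U(s)^\dagger$ with $U$ and the diagonal matrix $\Lambda$ analytic, and $U(0)=I$. The coincidences among the entries of $\Lambda(s)$ are the same for all small $s\ne0$. The set $Z$ of states commuting with $\Lambda(s)$ is therefore independent of such $s$. By continuity, its elements also commute with $H(\eta)$.

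The states $\sigma_j=U(s_j)^\dagger\rho_jU(s_j)$ lie in $Z$ and tend to $\rho_f$. Thus $\rho_f\in Z$, and for large $j$ the $\sigma_j$ lie in the component $\Sigma'\subset\Sigma$ of $Z$ through $\rho_f$. If $\Sigma'$ were a point, the pairs $(U(s)\rho_fU(s)^\dagger,\eta+s)$ would be isolated, and $(\rho_f,\eta)$ would be resolvable. Hence $\dim\Sigma'\ge2$.

On a small ball around $(\rho_f,0)$ in $\Sigma'\times\mathbb R$, define

$$h(\sigma,s)=u\big(U(s)\sigma U(s)^\dagger\big)-\eta-s.$$

If $h(\sigma,s)=0$, then $U(s)\sigma U(s)^\dagger$ is a closed-loop equilibrium, so it equals $\rho_f$. This forces $s=0$ and $\sigma=\rho_f$. Thus $h$ has constant sign on the punctured ball, and the sign is positive by (14). But $h(\sigma_j,s_j)=-\kappa_j<0$, a contradiction.

Now assume the dimension hypothesis. Near $(\rho_f,\eta)$ there is no isolated pair, so the stationary pairs $(\rho,x)$ lie in finitely many manifolds of dimension less than $r$. Let $\tilde u$ be a smooth approximation of $u$. The values $x-\tilde u(\rho)$ on these manifolds have measure zero in $\mathbb R^r$. For a small constant $\kappa$ outside this set, the feedback $\tilde u+\kappa$ has no equilibrium in a fixed small ball around $\rho_f$. This contradicts (K). □

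**Corollary 1:** Let (1) be controllable with $r=1$. Let $\lambda_a(s)$ and $|\phi_a(s)\rangle$, $s\in\mathbb R$, be analytic eigenvalues and orthonormal eigenvectors of $H_0+sH_1$. The stabilizable pure states are exactly the states $|\phi_a(s)\rangle$ for which the function $\lambda_a$ is not identical to another $\lambda_b$. A $j$-dimensional eigenspace of $H_0+sH_1$ contains at most $j$ of them.

**Proof:** Such a branch is simple outside a discrete set, so all its points are resolvable. Conversely, a convergent sequence of isolated pairs has a subsequence on one such branch. By controllability, $H_0$ and $H_1$ have no common eigenvector, so a state is stationary for at most one $s$. This gives the last assertion. □

**Remark 2:** For pure states, the dimension hypothesis of Theorem 2 holds if, for each $j\ge2$, the controls producing a $j$-fold level form a set that is empty or of codimension greater than $2(j-1)$. The generic codimension is $j^2-1$. Some hypothesis is needed when $r\ge2$. For $H(u)=u_1\sigma_x+u_2\sigma_z$, the two control fields are independent at an eigenstate of $\sigma_y$, so this state is stabilizable. It is not resolvable, because all nondegenerate eigenstates of $H(u)$ are real.

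We can now say how many controls are needed if the target is to be arbitrary.

**Theorem 3:** Let $H_0$ be any Hermitian matrix, and let $n=\dim M$.

i) If $r<n$, the stabilizable targets have measure zero in $M$, for all $H_1,\dots,H_r$.

ii) If $r=n$, the control Hamiltonians can be chosen so that every target in $M$ is stabilizable.

iii) If $r=n+1$, they can be chosen so that Theorem 1 applies to every target in $M$.

**Proof:** i) Outside a proper analytic subset of $M$, the families $(X_{A_k})_{k\ge1}$ and $(X_{A_k})_{k\ge0}$ both have their maximal rank. If a point outside this subset is stationary for some control, the two ranks are equal. All velocities near it then lie in a subbundle of rank less than $n$. Adding a small field that is nowhere in this subbundle removes every zero. By (K), the point is not stabilizable.

ii), iii) Take $H_1=H_0$ if $H_0$ is not scalar, and any nonscalar $H_1$ otherwise. Up to a scalar and a shift of the controls, the total Hamiltonian is $\sum_kx_kH_k$, with $x=(x_1,x')\in\mathbb R\times\mathbb R^{r-1}$. We show that almost every choice of $H_2,\dots,H_r$ works.

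For almost every $H_2$, the transition frequencies of $H_2$ are distinct, and $H_1$ has no zero off-diagonal entry in its eigenbasis. Then $\mathfrak g\supset\mathfrak{su}(N)$, so the system is controllable.

The commuting pairs $(\rho,H)$ form a submanifold of codimension $n$ in the product of $M$ with the Hermitian matrices. Those in which $\rho$ is not a function of $H$ form a semialgebraic subset with empty interior in it, hence a finite union of manifolds of larger codimension. By parametric transversality, for almost every choice the map $(\rho,x)\mapsto(\rho,\sum_kx_kH_k)$ is transverse to all these manifolds on $\{x'\ne0\}$. There the stationary pairs form an $r$-dimensional manifold in which the isolated pairs are dense. So every stationary pair with $x'\ne0$ is resolvable.

Next suppose that $[H_1,\rho_f]=0$. Let $\Sigma$ be the component through $\rho_f$ of the states commuting with $H_1$. Its dimension is at most $n-2$. Let $\bar H(x')$ be the block diagonal part of $\sum_{k\ge2}x_kH_k$ with respect to the eigenspaces of $H_1$. Since $r-1>\dim\Sigma$, some $x'\ne0$ satisfies $[\bar H(x'),\rho_f]=0$.

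Apply the transversality argument to block diagonal matrices on each of the finitely many components $\Sigma$. For almost every choice, it shows that $\rho_f$ is a limit of states $\sigma\in\Sigma$ whose blocks are functions of the corresponding blocks of some $\bar H(x'')$.

For such a $\sigma$, take an analytic eigenbasis of $H_1+s\sum_{k\ge2}x''_kH_k$. At $s=0$ it diagonalizes $H_1$ and $\bar H(x'')$, with entries $\lambda_a(0)$ and $\lambda_a'(0)$. Hence it diagonalizes $\sigma$, and $\sigma_{aa}\ne\sigma_{bb}$ implies $\lambda_a(s)\ne\lambda_b(s)$ for small $s\ne0$. Thus $\sigma$ is resolvable at $x=(1,0)$. Resolvable pairs form a closed set, so the same holds for $\rho_f$.

Consequently Theorem 1 applies wherever the $r$ control fields are linearly dependent. For $r=n+1$ this is everywhere. For $r=n$, the fields form a frame near each remaining target, so any local vector field with a sink there is a closed-loop field. □

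## III. QUANTUM LIOUVILLE EQUATION CASE

Consider now

$$i\dot\rho=[H(u),\rho]. \tag{15}$$

Let the target have $g\ge2$ distinct eigenvalues, with multiplicities $N_1,\dots,N_g$ in decreasing order of the eigenvalues. The state space is its unitary orbit $M$, of dimension

$$n=N^2-\sum_{j=1}^gN_j^2. \tag{16}$$

Stabilizability and controllability refer to $M$, and Definition 1 is unchanged.

The function $\operatorname{tr}(\rho\rho_f)$ generally has saddle points, so $V$ must be chosen differently. Take a basis in which $\rho_f$ is diagonal with nonincreasing entries. Let $\Pi_j(\rho)$ be the spectral projection for the $j$ largest distinct eigenvalues. Let $D_j(\rho)$ be its leading principal minor of order $N_1+\dots+N_j$. Set

$$V(\rho)=1-\prod_{j=1}^{g-1}D_j(\rho). \tag{17}$$

**Lemma 5:** The function (17) satisfies (V1) and (V2). The set $\{V<1\}$ is open and has full measure in $M$.

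**Proof:** Let $w_I$ be the Plücker coordinates of the range of $\Pi_j(\rho)$, and let $I_0=\{1,\dots,N_1+\dots+N_j\}$. The Cauchy–Binet formula gives

$$D_j=|w_{I_0}|^2\Big/\sum_I|w_I|^2.$$

Thus $0\le D_j\le1$, and $D_j=1$ exactly when $\Pi_j(\rho)=\Pi_j(\rho_f)$. Each $D_j$ is analytic on $M$ and invariant under unitaries commuting with $\rho_f$. This proves (V1) and the assertion about $\{V<1\}$.

If $[\rho,\rho_f]=0$, each $D_j$ is the determinant of a projection. Hence $V\in\{0,1\}$.

Finally let $0<V(\rho)<1$. Apply $e^{t\rho_f}$ to the nested ranges of the $\Pi_j(\rho)$. The resulting flags define a smooth curve in $M$. The coordinate $w_I$ is multiplied by $\exp\big(t\sum_{a\in I}(\rho_f)_{aa}\big)$, and this sum is strictly largest for $I=I_0$. So $\frac d{dt}\log D_j\ge0$ at $t=0$, with strict inequality when $D_j<1$. Hence $dV\ne0$, which proves (V2). □

**Theorem 4:** Theorems 1, 2 and 3 hold for (15), with $n$ given by (16) and $V$ by (17). In particular, for one control, $\rho_f$ is stabilizable if and only if both of the following hold:

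i) the system is controllable on $M$;

ii) there are a convergent sequence $\eta_j\in\mathbb R$ and states $\rho_j\in M$ such that $\rho_j\to\rho_f$ and each $\rho_j$ is a function of $H_0+\eta_jH_1$.

In that case a smooth stabilizing feedback attracts almost every state of $M$.

**Proof:** The proofs of Lemmas 1–4 and Theorems 1–3 apply to any unitary orbit with a function satisfying (V1) and (V2). Lemma 5 provides that function. □

## IV. NUMERICAL EXAMPLES

Two single-control systems are examined by exact calculation. Below, $e_{jl}$ denotes a matrix unit, and $\mathfrak g_{\mathbb C}$ is the complexification of $\mathfrak g$, which is closed under adjoints.

First consider

$$H_0=\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix},\qquad H_1=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}.$$

The components of $H_1$ under $\operatorname{ad}H_0$ are $e_{23}$, $e_{32}$ and $e_{12}+e_{21}$. They generate $\mathfrak{sl}_3(\mathbb C)$, so the system is controllable. Every state $(a,b,0)^T$ is stationary for $u=0$. The compression of $H_1$ to this level is $\sigma_x$, which has simple eigenvalues.

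By Corollary 1, exactly two states of this level are stabilizable, namely $(1,\pm1,0)^T/\sqrt2$, and both are almost globally stabilizable. No continuous time-invariant feedback stabilizes $(1,0,0)^T$, even locally.

The second system uses the construction with which Laffey [18] disproved a conjecture of Kippenhahn. Let $h=\operatorname{diag}(0,1,4,6)$ and

$$Q=\begin{bmatrix}0&1&1&i\\-1&0&1&0\\-1&-1&0&1\\-i&0&-1&0\end{bmatrix},\qquad K(s)=\begin{bmatrix}h+sI&Q\\Q^\dagger&-h-sI\end{bmatrix}.$$

Take $H_0=K(0)^2$ and $H_1=2\operatorname{diag}(h,h)$. Then

$$H_0+sH_1=K(s)^2-s^2I.$$

Since $Q^T=-Q$, complex conjugation followed by exchange of the two blocks sends $K(s)$ to $-K(s)$. The spectrum of this $8\times8$ matrix is thus symmetric about zero. Every eigenvalue of $H_0+sH_1$ therefore has even multiplicity, for every $s$.

To check controllability, reorder the basis so that $H_1=2h\otimes I_2$ and $H_0=\sum e_{jl}\otimes T_{jl}$. Write $(a,b)$ for the matrix $\begin{bmatrix}a&b\\\bar b&\bar a\end{bmatrix}$. For $j\ne l$ one has $T_{jl}=((QQ^\dagger)_{jl},(h_j-h_l)Q_{jl})$, so

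$$\begin{aligned}T_{21}&=(1,-1),&T_{13}&=(-1+i,-4),&T_{14}&=(-1,-6i),\\T_{23}&=(1,-3),&T_{24}&=(-1-i,0),&T_{34}&=(-i,-2).\end{aligned}$$

The nonzero differences $h_j-h_l$ are distinct, so $\mathfrak g_{\mathbb C}$ contains each $e_{jl}\otimes T_{jl}$ with $j\ne l$. By taking commutators, it contains $e_{24}\otimes T$ for $T=T_{24}$ and for

$$\begin{aligned}T_{21}T_{14}&=(-1-6i,\,1-6i),\\T_{23}T_{34}&=(6-i,\,-2-3i),\\T_{21}T_{13}T_{34}&=(7-5i,\,-7-5i).\end{aligned}$$

These four matrices are linearly independent, so $\mathfrak g_{\mathbb C}$ contains the whole $(2,4)$ block. Since $T_{41}$ and $T_{43}$ are invertible, it also contains the whole $(2,1)$ and $(2,3)$ blocks. These blocks and their adjoints generate $\mathfrak{sl}_8(\mathbb C)$.

The system is therefore controllable on every unitary orbit. Nevertheless, by Theorems 2 and 4, none of its pure states is stabilizable, and neither is any mixed state with an eigenvalue of odd multiplicity.

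## V. CONCLUSION

For a finite-dimensional closed system with one control, a target is stabilizable by continuous time-invariant feedback exactly when the system is controllable and the target is resolvable by constant fields. An implicit Lyapunov law with a weak probe stabilizes every such target almost globally. With freely chosen control Hamiltonians, $2N-2$ controls are necessary and sufficient to make every pure state locally stabilizable, and $2N-1$ suffice for almost global stabilization.

The small parameters of the law come from compactness arguments, and no convergence rate is claimed. For several controls, an exact criterion without the dimension hypothesis of Theorem 2 is not obtained here.
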